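\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,amsthm}
\usepackage[letterpaper]{geometry}
\newcommand{\bb}{\ensuremath{\mathbb B}}
\newcommand{\be}{\ensuremath{\mathbb E}}
\newcommand{\Z}{\ensuremath{\mathbb Z}}
\newcommand{\R}{\ensuremath{\mathbb R}}
\newcommand{\G}{\ensuremath{\mathscr G}}
\newcommand{\HH}{\ensuremath{\mathscr H}}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\scl}{scl}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Commutativity thresholds; transfer from almost normed groups]{The
golden ratio as a commutativity threshold for metric groups with
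sublinear commutators, and transfer from almost normed groups to Banach
spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A group with a length function satisfying $\|g^2\| = 2\|g\|$ is abelian,
by a theorem of Polymath, and the transfer principle of Khare and
Rajaratnam then places it inside a Banach space. We ask how far the
factor $2$ can be lowered.

For bi-invariant metrics in which commutators have sublinear length, the
answer is the golden ratio. The inequality $\|g^2\| \geqslant \lambda
\|g\|$ forces commutativity if $\lambda > (1+\sqrt5)/2$, and we construct
a counterexample on a free group for $\lambda = (1+\sqrt5)/2$. In the
same class we find the exact threshold for every exponent $m$: it is
$(m+1)/2$ for odd $m$ and $(m+\sqrt{m^2+8m})/4$ for even $m$. This yields
a sharp transfer principle for groups that are normed up to an additive
constant.

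With no assumption on commutators, we show that some factor $\lambda < 2$
still forces commutativity. For bi-invariant metrics $\lambda = 1.94$
suffices, and the above thresholds remain correct up to a factor $1 +
O(1/\log m)$.
\end{abstract}
\maketitle

\section{Introduction}

Deciding which groups embed into Banach spaces is a classical problem in
functional analysis; see \cite{CSC,GK}. It matters in probability because
an embedding supplies expectations, as well as the Banach space constants
in inequalities such as that of Khinchin--Kahane. We first recall the
solution of the isometric problem.

\begin{definition}
A \textit{length function} on a group $\G$ is a map $\|\cdot\| : \G \to
[0,\infty)$ that vanishes exactly at the identity and satisfies
$\|g^{-1}\| = \|g\|$ and $\|gh\| \leqslant \|g\| + \|h\|$. It defines the
left-invariant metric $d(g,h) := \|g^{-1}h\|$. As in \cite{KR}, we call
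$\G$ a \textit{metric group} if $d$ is bi-invariant, that is, if
$\|\cdot\|$ is constant on conjugacy classes.
\end{definition}

\begin{theorem}[Khare and Rajaratnam \cite{KR}; Polymath
\cite{Po}]\label{Tknown}
Let $\G$ be a group with a length function, and write $[x,y] :=
xyx^{-1}y^{-1}$.
\begin{enumerate}
\item If $\|g^2\| = 2\|g\|$ for all $g$, then there is an isometric
homomorphism from $\G$ into a real Banach space. In particular, $\G$ is
abelian.

\item If $c \geqslant 0$ and $\|g^2\| \geqslant 2\|g\| - c$ for all $g$,
then $\|[x,y]\| \leqslant 5c$ for all $x,y$. This remains true if
$\|\cdot\|$ is allowed to vanish away from the identity.
\end{enumerate}
\end{theorem}

Part~(1) is the transfer principle for \textit{normed} groups
\cite[\S 3.1]{KR}, and it rests on part~(2), which is
\cite[Proposition~2.1]{Po}. It is observed in \cite[\S 3.2]{KR} that the
exponent $2$ in part~(1) can be replaced by any single exponent $m
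\geqslant 2$. The hypothesis is still an exact identity, however, and a
small bi-Lipschitz change of the metric can destroy it. This suggests the
following relaxation.

\begin{definition}
Given an integer $m \geqslant 2$ and a scalar $\lambda > 0$, a group with
a length function is \textit{$(m,\lambda)$-expanding} if $\|g^m\|
\geqslant \lambda \|g\|$ for all of its elements $g$.
\end{definition}

For which $\lambda$ must such a group be abelian? Theorem~\ref{Tknown}(2)
does not answer this for any $\lambda < m$, since the error $(m-\lambda)
\|g\|$ is unbounded. Moreover, its proof estimates $\|g^n\|/n$ as $n \to
\infty$, and this ratio may now tend to zero for every $g$. For example,
$\Z$ with the length function $|n|^\alpha$ is $(m, m^\alpha)$-expanding
for each $\alpha \in (0,1)$. Other relaxations (to monoids, additive
errors, and finite balls) are discussed in \cite[\S 4]{Po}, but we do not
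know of an earlier treatment of this one.

Our main result, Theorem~\ref{Tmain}, answers the question for metric
groups with \textit{sublinear commutators}, meaning that $\|[x,y]\| =
o(\|x\| + \|y\|)$ at infinity. Every $(m,\lambda)$-expanding group in
this class is abelian if and only if $\lambda$ exceeds
\begin{equation}\label{Elambda}
\lambda_m := \begin{cases}
(m+1)/2, & \text{if $m$ is odd};\\
(m + \sqrt{m^2+8m})/4, & \text{if $m$ is even}.
\end{cases}
\end{equation}
Thus $\lambda_2 = (1+\sqrt5)/2$, $\lambda_3 = 2$, and $\lambda_4 =
1+\sqrt3$. The non-abelian examples at $\lambda = \lambda_m$ are free
groups, with metrics built from their actions on the circle.

As an application, Theorem~\ref{Ttransfer} extends the transfer principle
to the groups in Theorem~\ref{Tknown}(2) that are
$(m,\lambda)$-expanding with $\lambda > \lambda_m$. The examples show
that this range cannot be enlarged, however small $c>0$ is.

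Finally, Theorem~\ref{Tgeneral} drops the assumption on commutators.
There is an absolute constant $\lambda_* < 2$ such that all
$(2,\lambda_*)$-expanding groups are abelian, even without bi-invariance.
For metric groups one can take $1.94$, and our examples are optimal up to
a factor $1 + O(1/\log m)$. We do not determine the exact thresholds in
this generality.

\section{Sharp commutativity thresholds for metric groups with sublinear
commutators}

In this section we state the main result, and then prove its two halves
in turn.

\subsection{Metric groups and the main result}

The following facts hold in every metric group, and will be used without
comment:
\[
\|gh\| = \|hg\|, \qquad \|agb\| \leqslant \|ab\| + \|g\|, \qquad
\|[x,y]\| = \|[y,x]\| \leqslant 2 \min(\|x\|, \|y\|).
\]

\begin{definition}
A metric group $\G$ has \textit{sublinear commutators} if for each
$\varepsilon > 0$ there exists $C_\varepsilon \in [0,\infty)$ such that
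\begin{equation}\label{Esublinear}
\|[x,y]\| \leqslant \varepsilon \max(\|x\|, \|y\|) + C_\varepsilon,
\qquad \forall x,y \in \G.
\end{equation}
\end{definition}

\begin{theorem}[Sharp thresholds]\label{Tmain}
Fix an integer $m \geqslant 2$, and let $\lambda_m$ be as
in~\eqref{Elambda}.
\begin{enumerate}
\item If $\lambda > \lambda_m$, then every $(m,\lambda)$-expanding metric
group with sublinear commutators is abelian.

\item The free group $F_2$ has an $(m,\lambda_m)$-expanding bi-invariant
metric, for which moreover $\|[x,y]\| \leqslant 1$ and $\|g^2\| \geqslant
2\|g\| - 1$ for all $g,x,y \in F_2$.
\end{enumerate}
\end{theorem}

Let us compare this with what follows from known results on commutator
length. Culler \cite{Cu} showed that $[x,y]^n$ is a product of $\lfloor
n/2 \rfloor + 1$ commutators; see also the formula for $[a,b]^3$ in
\cite[\S 3.3]{KR}. In the other direction, Duncan and Howie \cite{DH}
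proved that the stable commutator length $\scl$ is at least $1/2$ on
non-trivial elements of $[F_2,F_2]$. Hence the length function equal to
$\scl + 1/2$ on these elements is $(m, (m+1)/2)$-expanding; see \cite{Ca}
for background. For odd $m$ and \textit{bounded} commutators, these two
facts already locate the threshold. For even $m$ they leave a gap: when
$m=2$, they place it between $3/2$ and $5^{1/3}$. Closing the gap requires
both a new inequality and a new example, and a further argument is needed
to pass from bounded to sublinear commutators.

For later use, set $\theta_m := \lambda_m - m/2$. If $m$ is odd, then
$\theta_m = 1/2$. If $m$ is even, then $\lambda_m > 1$ is the positive
root of $\lambda^2 = \frac m2 (\lambda + 1)$, whence
\begin{equation}\label{Etheta}
\lambda_m \theta_m = \frac m2, \qquad
\theta_m = \frac{\lambda_m}{\lambda_m + 1} \in (1/2, 1).
\end{equation}
In both cases, $\sqrt m < (m+1)/2 \leqslant \lambda_m < m$.

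\subsection{Powers of commutators}

To prove Theorem~\ref{Tmain}(1) for even $m$, we follow products
$[x,z][x,y]$ of two commutators with a common first entry. The point is
that the $m$th power of such a product splits into $m-1$ commutators and
one product of the same form. This recursion is the source of the
quadratic equation for $\lambda_m$.

\begin{prop}\label{Ppowers}
Let $\G$ be a metric group, $m \geqslant 2$, and $x,y \in \G$. Set $u :=
[x,y]$ and $Z := \{ z \in \G : d(z,y) \leqslant 2(m-1)\|x\| \}$, and
define
\[
U := \sup_{z \in Z} \|[x,z]\|, \qquad
V := \sup_{z \in Z} \|[x,z] u\|, \qquad
E := \sup_{z \in Z} \|[x^2,z]\|.
\]
Each of these is at most $4\|x\|$. If $m$ is odd, then
\begin{equation}\label{Eodd}
\|u^m\| \leqslant \tfrac{m-1}{2} \|[x^2,y]\| + U.
\end{equation}
If $m$ is even, then for all $z \in \G$,
\begin{align}
\|u^m\| &\leqslant \left( \tfrac m2 - 1 \right) \|[x^2,y]\| + V,
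\label{Eeven}\\
\|([x,z]u)^m\| &\leqslant \tfrac m2 \|[x^2,z]\| + \left( \tfrac m2 - 1
\right) \|[x^2,y]\| + V. \label{Epair}
\end{align}
If $m$ is even and $\G$ is $(m,\lambda)$-expanding with $\lambda > 1$,
then
\begin{equation}\label{EV}
V \leqslant \frac{m-1}{\lambda-1} \, E.
\end{equation}
\end{prop}

The proof removes matching letters from the two ends of a word, a device
also used in the splitting lemma \cite[Lemma~2.10]{Po}.

\begin{proof}
The bound by $4\|x\|$ is clear. For $z \in \G$ write $\widehat z := z
x^{-1} z^{-1}$. Then
\[
[x,z] = x \widehat z, \qquad [x^2,z] = x^2 \widehat z^{\,2}, \qquad
h \widehat z h^{-1} = \widehat{hz} \quad (h \in \G).
\]
Given $k \geqslant 0$ and $z_1, \dots, z_k \in \G$, consider the mirror
image words
\[
p := (x \widehat z_1) \cdots (x \widehat z_k), \qquad
h := (\widehat z_k x) \cdots (\widehat z_1 x).
\]
For every $g \in \G$ we have $\| x \widehat z_i \, g \, \widehat z_i x \|
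\leqslant \| x \widehat z_i^{\,2} x \| + \|g\| = \|[x^2,z_i]\| + \|g\|$.
Applying this $k$ times gives $\|ph\| \leqslant \sum_i \|[x^2,z_i]\|$.
Now $p X h \widehat y = (ph) \cdot h^{-1} \big( X \, \widehat{hy} \big)
h$ for every $X \in \G$, so
\begin{equation}\label{Emirror}
\| p X h \widehat y \| \leqslant \sum_{i=1}^k \|[x^2,z_i]\| + \big\| X \,
\widehat{hy} \big\|.
\end{equation}
Moreover, $d(hy,y) = \|h\| \leqslant 2k\|x\|$. Thus if $k \leqslant m-1$,
then $hy \in Z$. In that case the last term of~\eqref{Emirror} is
$\|[x,hy]\| \leqslant U$ for $X = x$, and it is $\|u[x,hy]\| \leqslant V$
for $X = x \widehat y x$.

The inequalities~\eqref{Eodd} and~\eqref{Eeven} now follow
from~\eqref{Emirror} and the respective identities
\[
u^{2n+1} = (x \widehat y)^n \cdot x \cdot (\widehat y x)^n \cdot
\widehat y, \qquad
u^{2n} = (x \widehat y)^{n-1} \cdot x \widehat y x \cdot (\widehat y
x)^{n-1} \cdot \widehat y.
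\]

For~\eqref{Epair}, let $z_i := z$ for odd $i$ and $z_i := y$ for even
$i$. Then $z_{2m-i} = z_i$, and $z_m = z_{2m} = y$ because $m$ is even.
Hence, with $k = m-1$,
\[
([x,z]u)^m = (x \widehat z_1) \cdots (x \widehat z_{2m}) = p \cdot x
\widehat y x \cdot h \cdot \widehat y.
\]
There are $m/2$ odd and $m/2-1$ even indices in $\{ 1, \dots, m-1 \}$,
so~\eqref{Emirror} gives~\eqref{Epair}.

Finally, in an expanding group the left side of~\eqref{Epair} is at least
$\lambda \|[x,z]u\|$. Taking the supremum over $z \in Z$ yields $\lambda
V \leqslant (m-1)E + V$. Since $V$ is finite, \eqref{EV} follows.
\end{proof}

We need one more estimate. Since $[x^{j+1},y] = x [x^j,y] x^{-1} \cdot
[x,y]$, the commutator $u = [x,y]$ satisfies
\[
[x^n,y] = (x^{n-1} u x^{1-n}) \cdots (x u x^{-1}) \, u.
\]
In a metric group, $d(x^j u x^{-j}, u) \leqslant j \|[x,u]\|$. Replacing
the factors by $u$ one at a time, we obtain
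\begin{equation}\label{Enilp}
\|u^n\| \leqslant \|[x^n,y]\| + \binom n2 \|[x,u]\|, \qquad \forall n
\geqslant 1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Tmain}(1)]
For $P > 0$, define
\[
\omega(P) := \sup \{ \|[x,y]\| : \|x\| \|y\| \leqslant P \}.
\]
This function is non-decreasing and $\omega(P) \leqslant 2\sqrt P$. By
symmetry, the supremum may be restricted to pairs with $\|x\| \leqslant
\|y\|$. We show in two steps that $\omega$ vanishes.\medskip

\noindent \textbf{Step 1.}
\textit{There exists $\mu > 1$ such that}
\begin{equation}\label{Egrowth}
\mu \, \omega(P) \leqslant \omega(4mP), \qquad \forall P > 0.
\end{equation}
Indeed, suppose $\|x\| \leqslant \|y\|$ and $\|x\|\|y\| \leqslant P$. In
the notation of Proposition~\ref{Ppowers}, each $z \in Z$ has $\|z\|
\leqslant (2m-1)\|y\|$. Therefore $U$ and $E$ are at most $\omega(4mP)$.
If $m$ is odd, then~\eqref{Eodd} gives $\lambda \|u\| \leqslant \lambda_m
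\, \omega(4mP)$, and we take $\mu = \lambda / \lambda_m$. If $m$ is even,
then~\eqref{Eeven} and~\eqref{EV} give
\[
\lambda \|u\| \leqslant \left( \frac m2 - 1 + \frac{m-1}{\lambda-1}
\right) \omega(4mP).
\]
For $\lambda > 1$, the coefficient on the right is less than $\lambda$
exactly when $\lambda^2 > \frac m2 (\lambda+1)$, that is, when $\lambda >
\lambda_m$. This proves~\eqref{Egrowth}.\medskip

\noindent \textbf{Step 2.}
As $\lambda > \sqrt m$, we can choose an integer $j \geqslant 1$ such
that
\[
\nu := \lambda - \binom m2 \mu^{-j} > \sqrt m.
\]
Set $\varepsilon := \frac12 (4m)^{-j}$, and let $P >
(C_\varepsilon/\varepsilon)^2$. If $\|x\| \leqslant \|y\|$ and
$\|x\|\|y\| \leqslant P$, then by~\eqref{Esublinear},
\[
\|x\| \|u\| \leqslant \varepsilon P + C_\varepsilon \sqrt P \leqslant
(4m)^{-j} P.
\]
Hence $\|[x,u]\| \leqslant \omega((4m)^{-j}P) \leqslant \mu^{-j}
\omega(P)$ by Step~1. Now~\eqref{Enilp} with $n=m$ gives
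\[
\lambda \|u\| \leqslant \omega(mP) + \binom m2 \mu^{-j} \omega(P).
\]
Taking the supremum over $x,y$, we get $\nu \, \omega(P) \leqslant
\omega(mP)$. This can be iterated, so
\[
\omega(P) \leqslant \nu^{-k} \omega(m^k P) \leqslant 2 \sqrt P \, (\sqrt
m / \nu)^k, \qquad \forall k \geqslant 1.
\]
Thus $\omega(P) = 0$ for all large $P$, and $\G$ is abelian.
\end{proof}

\subsection{Extremal metrics on free groups}

A standard way to make a subadditive function is to add to the absolute
value of a quasimorphism its defect; see e.g.\ \cite[\S 4.2]{Po}. To
reach $\lambda_m$ for even $m$, we work instead with an integer-valued
invariant, and add a constant that depends on its parity.

Let $\HH$ be the group of increasing homeomorphisms of $\R$ that commute
with $t \mapsto t+1$. The translation number
\[
\rot(f) := \lim_{n \to \infty} \frac{f^n(t) - t}{n}, \qquad f \in \HH,
\]
is independent of $t$, is invariant under conjugation in $\HH$, and
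satisfies $\rot(f^n) = n \rot(f)$ for $n \in \Z$. Conjugation by $t
\mapsto -t$ is an automorphism of $\HH$ that changes the sign of $\rot$.
The next lemma is a classical ingredient of the Milnor--Wood inequality
(see \cite{Ca,Wo}), and we include its short proof.

\begin{lemma}\label{Lrot}
Set $N(f) := \lfloor \rot(f) \rfloor$. Then $N(f_1 f_2) \leqslant N(f_1)
+ N(f_2) + 1$ and $N([f_1,f_2]) \leqslant 1$ for all $f_1, f_2 \in \HH$.
\end{lemma}

\begin{proof}
Let $j \in \Z$. If $f(t) \geqslant t+j$ for some $t$, then $f^n(t)
\geqslant t + nj$ for all $n \geqslant 1$, so $\rot(f) \geqslant j$.
Otherwise the continuous periodic function $f(t)-t$ has maximum less than
$j$, so $\rot(f) < j$. Thus $N(f) = \max_t \lfloor f(t) - t \rfloor$. It
follows that $f_1(f_2(t)) - t < N(f_1) + N(f_2) + 2$ for all $t$, which
gives the first claim. Consequently, $N([f_1,f_2]) \leqslant \lfloor
\rot(f_1) \rfloor + \lfloor -\rot(f_1) \rfloor + 1 \leqslant 1$.
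\end{proof}

We also use the following refinement of the Duncan--Howie theorem. It is
the case $\Z * \Z$ of \cite[Theorem~6.3]{He}. Here $\delta\phi(g,h) :=
\phi(g) + \phi(h) - \phi(gh)$.

\begin{theorem}[Heuer \cite{He}]\label{Theuer}
Suppose $g \in F_2$ is not conjugate to a power of either generator. Then
there exist a homogeneous quasimorphism $\phi : F_2 \to \R$ with $\phi(g)
\geqslant 1$, and an action of $F_2$ on the circle by
orientation-preserving homeomorphisms whose real bounded Euler class is
$[\delta\phi] \in H^2_b(F_2,\R)$.
\end{theorem}

\begin{cor}\label{Cr}
For $g \in \Gamma := [F_2,F_2]$, define $r(g) := \sup_\rho N(\rho(g))$,
where $\rho$ runs over all homomorphisms $F_2 \to \HH$. Then $r$ is
integer-valued and conjugation-invariant, and
\[
r(g^{-1}) = r(g), \qquad r(gh) \leqslant r(g) + r(h) + 1, \qquad r(g^n)
\geqslant n \, r(g)
\]
for all $g,h \in \Gamma$ and $n \geqslant 1$. Moreover $r(g) \geqslant 1$
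for all $g \neq 1$, with equality if $g$ is a commutator.
\end{cor}

\begin{proof}
By Lemma~\ref{Lrot}, $r \leqslant 2k-1$ on products of $k \geqslant 1$
commutators, so $r$ is finite on $\Gamma$. Conjugating $\rho$ by $t
\mapsto -t$ shows that $r(g^{-1}) = r(g)$. Conjugation-invariance and the
other two displayed properties are inherited from $N$.

It remains to show that $r(g) \geqslant 1$ for $1 \neq g \in \Gamma$.
Such an element satisfies the hypothesis of Theorem~\ref{Theuer}. Since
$F_2$ is free, the action given by that theorem lifts to a homomorphism
$\rho : F_2 \to \HH$. Put $e(h) := \lfloor \rho(h)(0) \rfloor$. The
bounded Euler cocycle is defined using the lifts that send $0$ into
$[0,1)$. These lifts are $\rho(h) - e(h)$, so the cocycle equals $-\delta
e$. Therefore $\phi + e$ is the sum of a bounded function and a
homomorphism $F_2 \to \R$, and the latter vanishes on $\Gamma$.
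Evaluating at $g^n$ and letting $n \to \infty$ gives $|\rot(\rho(g))| =
\phi(g) \geqslant 1$. Hence $r(g) = r(g^{-1}) \geqslant 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}(2)]
The group $\Gamma$ is free and non-abelian, so it contains a copy of
$F_2$, and it suffices to construct the metric on $\Gamma$. Write $\theta
= \theta_m \in [1/2,1)$. For integers $k \geqslant 1$, define
\begin{equation}\label{Epsi}
\psi(k) := \begin{cases}
k/2 + 1/2, & \text{if $k$ is odd};\\
k/2 + \theta, & \text{if $k$ is even}.
\end{cases}
\end{equation}
Then $\psi$ is increasing, because $0 < \theta < 1$. We claim that for
all $j,k \geqslant 1$,
\begin{equation}\label{Epsiprops}
\psi(j+k+1) \leqslant \psi(j) + \psi(k), \qquad
\psi(2k) \geqslant 2\psi(k) - 1, \qquad
\psi(mk) \geqslant \lambda_m \psi(k).
\end{equation}

For the first inequality, note that $\psi(k) - (k+1)/2$ is zero for odd
$k$ and equals $\theta - 1/2 \geqslant 0$ for even $k$. If $j+k+1$ is
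even, then so is one of $j$ and $k$, and the inequality follows. The
second holds because $2\psi(k) \leqslant k + 2\theta = \psi(2k) +
\theta$.

If $m$ is odd, then $\psi(k) = (k+1)/2$ for all $k$, and the third
inequality reduces to $(m-1)(k-1) \geqslant 0$. If $m$ is even, then
$\psi(mk) - \lambda_m \psi(k)$ increases by $m - \lambda_m > 0$ when $k$
increases by $2$. So we need only check $k = 1$ and $k = 2$. In both
cases there is equality, by the definition of $\theta$
and~\eqref{Etheta}:
\[
\psi(m) = \frac m2 + \theta = \lambda_m \psi(1), \qquad
\psi(2m) = m + \theta = \lambda_m + \lambda_m \theta = \lambda_m \psi(2).
\]

Now set $\|1\| := 0$, and $\|g\| := \psi(r(g))$ for $1 \neq g \in
\Gamma$. By Corollary~\ref{Cr}, this is well defined, symmetric,
conjugation-invariant, and equal to $1$ on non-trivial commutators. If
none of $g,h,gh$ is the identity, then
\[
\|gh\| \leqslant \psi(r(g) + r(h) + 1) \leqslant \|g\| + \|h\|,
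\]
and otherwise the triangle inequality is trivial. Finally, $\Gamma$ is
torsion-free, so $\|g^n\| \geqslant \psi(n \, r(g))$ for all $g \neq 1$
and $n \geqslant 1$. By~\eqref{Epsiprops}, this gives $\|g^2\| \geqslant
2\|g\| - 1$ and $\|g^m\| \geqslant \lambda_m \|g\|$.
\end{proof}

\section{The transfer principle for almost normed groups, and groups with
large commutators}

We now apply Theorem~\ref{Tmain} to Banach space embeddings. We then
examine what remains true when the hypothesis~\eqref{Esublinear} is
removed.

\subsection{Banach space embeddings}

Call a group with a length function \textit{$c$-almost normed} if
$\|g^2\| \geqslant 2\|g\| - c$ for all $g$. These are the groups in
Theorem~\ref{Tknown}(2), and their length functions are called
quasi-homogeneous in \cite{Po}. Bi-invariance is not assumed.

\begin{theorem}[Sharp transfer principle]\label{Ttransfer}
Fix $c>0$ and an integer $m \geqslant 2$. If $\G$ is $c$-almost normed
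and $(m,\lambda)$-expanding with $\lambda > \lambda_m$, then there is an
injective homomorphism $\iota$ from $\G$ into a real Banach space $\bb$
such that
\begin{equation}\label{Etransfer}
\|g\| - c \leqslant \|\iota(g)\|_\bb \leqslant \|g\|, \qquad \forall g
\in \G.
\end{equation}
For every $c>0$ and $m \geqslant 2$, this assertion fails at $\lambda =
\lambda_m$, even among metric groups.
\end{theorem}

\begin{proof}
By Theorem~\ref{Tknown}(2), all commutators have length at most $5c$.
Since $hgh^{-1} = [h,g]g$, the quantity $\|g\|' := \sup_h \|hgh^{-1}\|$
is finite. It is a conjugation-invariant length function, it is
$(m,\lambda)$-expanding, and it is at most $5c$ on commutators. Hence
$\G$ is abelian by Theorem~\ref{Tmain}(1).

The limit $\tau(g) := \lim_n \|g^n\|/n \leqslant \|g\|$ exists by
subadditivity. It satisfies $\tau(g^n) = |n|\tau(g)$, and it obeys the
triangle inequality because $\G$ is abelian. By induction, $\|g^{2^k}\| -
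c \geqslant 2^k (\|g\| - c)$, whence $\tau(g) \geqslant \|g\| - c$. If $g
\neq 1$, then for large $k$,
\[
m^k \tau(g) = \tau(g^{m^k}) \geqslant \lambda^k \|g\| - c > 0.
\]
Thus $(\G,\tau)$ is a normed group, and Theorem~\ref{Tknown}(1) provides
$\iota$. For the last assertion, multiply the metric in
Theorem~\ref{Tmain}(2) by $c$.
\end{proof}

\begin{example}
Let $\G$ be as in the first assertion of Theorem~\ref{Ttransfer}. Take
$x_1, \dots, x_n \in \G$ and independent Rademacher variables
$\varepsilon_1, \dots, \varepsilon_n$, and set $S := x_1^{\varepsilon_1}
\cdots x_n^{\varepsilon_n}$. Then~\eqref{Etransfer} gives
\[
\be[\|S\|^q]^{1/q} \leqslant C_{p,q} \, \be[\|S\|^p]^{1/p} + c, \qquad
\forall p,q \in [1,\infty),
\]
where $C_{p,q}$ is the best Khinchin--Kahane constant for Banach spaces.
The case $c=0$ is in \cite[\S 3.1]{KR}.
\end{example}

\subsection{Groups with large commutators}

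Our last result makes no assumption on the size of commutators. Its
conclusion is only commutativity, and no Lipschitz embedding can be
expected: for $0<\alpha<1$, the group $(\Z, |\cdot|^\alpha)$ has no
nonzero Lipschitz homomorphism to a Banach space.

\begin{theorem}\label{Tgeneral}
There are absolute constants $\lambda_* < 2$ and $C > 0$ with the
following properties.
\begin{enumerate}
\item Every group with a $(2,\lambda_*)$-expanding length function is
abelian.

\item Every $(2, 1.94)$-expanding metric group is abelian.

\item For all $m \geqslant 2$, every $(m,\lambda)$-expanding metric group
with $\lambda > \frac m2 + \frac{Cm}{\log m}$ is abelian.
\end{enumerate}
\end{theorem}

Each part is proved by studying an extremal ratio for commutators. In
parts~(1) and~(3) we first show that this ratio cannot be small and
positive. This step is in the spirit of the commutator estimates for
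Gleason metrics; see \cite{Ta}.

\begin{proof}
Throughout, we suppose that $\G$ is non-abelian. We consider pairs $x,y
\neq 1$ with $a := \|x\| \leqslant b := \|y\|$, and write $t := b/a$ and
$u := [x,y]$. Define
\[
\kappa := \sup \frac{\|u\|}{\sqrt{ab}} > 0,
\]
the supremum being over all such pairs. When $\kappa$ is finite, symmetry
gives $\|[g,h]\| \leqslant \kappa \sqrt{\|g\|\|h\|}$ for all $g,h \in
\G$. In particular, $\|u\| \leqslant \kappa b$, and so
\begin{equation}\label{Edouble}
\|[x,u]\| = \|[u,x]\| \leqslant \kappa^{3/2} \sqrt{ab}.
\end{equation}

\noindent (1) Suppose $\G$ is $(2,\lambda)$-expanding, with $\lambda
\geqslant 1.9 > 2^{3/4}$. Choose $k \geqslant 0$ with $2^k \leqslant t <
2^{k+1}$. Then
\[
\|yxy^{-1}\| \leqslant \lambda^{-k} \|y x^{2^k} y^{-1}\| \leqslant
(2/t)^{3/4} \cdot 3b \leqslant 6 a t^{1/4}.
\]
Therefore $\|u\| \leqslant 7 t^{-1/4} \sqrt{ab}$, and $\kappa \leqslant
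7$. The identity $u^2 = [u,x][x^2,y]$ and~\eqref{Edouble} now give
\[
\lambda \|u\| \leqslant \kappa \sqrt{ab} \, (\sqrt\kappa + \sqrt2).
\]
Taking the supremum yields $\kappa \geqslant (1.9 - \sqrt2)^2 > 1/5$. So
some pair has $\|u\| \geqslant \sqrt{ab}/5$. This pair must have $t
\leqslant 35^4$, and hence $\|u\| \geqslant b/6125$.

If (1) were false, we could find such pairs $(x_i,y_i)$ in
$(2,\beta_i)$-expanding groups with $\beta_i \to 2$. Rescale so that
$\|y_i\| = 1$, and pull back the length functions to $F_2$ by sending the
generators to $x_i,y_i$. The resulting functions are bounded by the word
length, so a subsequence converges pointwise. The limit is symmetric and
subadditive, and satisfies $\|g^2\| = 2\|g\|$. Yet it is at least
$1/6125$ on the commutator of the generators. This contradicts
Theorem~\ref{Tknown}(2) with $c=0$.\medskip

\noindent (2) Let $\lambda = 1.94$. Apply~\eqref{Epair} with $m=2$ and
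$z=y$, followed by~\eqref{EV}:
\begin{equation}\label{Efourth}
\lambda^2 \|u\| \leqslant \|u^4\| \leqslant \|[x^2,y]\| +
\frac{1}{\lambda-1} \sup_{\|z\| \leqslant b + 2a} \|[x^2,z]\|.
\end{equation}
Let $\kappa' \in (0,2]$ be the supremum of $\|u\|/(a^{2/3}b^{1/3})$ over
our pairs. Then $\|[g,h]\| \leqslant \kappa' \|g\|^{2/3} \|h\|^{1/3}$ for
all $g,h \in \G$, whichever of the two is longer. Use this bound
in~\eqref{Efourth}, with both orders of the entries for the term
$\|[x^2,y]\|$. Dividing by $a^{2/3}b^{1/3}$ and taking the supremum, we
obtain
\[
\lambda^2 \leqslant \sup_{t \geqslant 1} f(t), \qquad \text{where} \quad
f(t) := \min(4,2t)^{1/3} + \frac{(4 + 8/t)^{1/3}}{\lambda-1}.
\]
The function $f$ decreases on $[2,\infty)$. On $[1,2]$ it is convex in
$\log t$, since both summands are log-convex in $\log t$. So its supremum
is $\max(f(1),f(2))$. But $f(1) < 3.70$ and $f(2) < 3.72$, whereas
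$\lambda^2 > 3.76$. This is a contradiction.\medskip

\noindent (3) A non-trivial $(m,\lambda)$-expanding group has $\lambda
\leqslant m$. So after enlarging $C$, we may assume that $m$ is large. It
suffices to show that if $\sigma := 2\lambda/m \geqslant 1$, then $\sigma
\leqslant 1 + O(1/\log m)$.

For every $g$ we have
\[
\frac m2 \|g\| \leqslant \|g^m\| \leqslant \frac{m}{16} \|g^{16}\| + 15
\|g\|.
\]
Thus $\|g^{16}\| \geqslant 7\|g\|$ once $m \geqslant 240$. Since $\G$ is a
metric group, $\kappa \leqslant 2$. Now~\eqref{Enilp} with $n=16$
and~\eqref{Edouble} give $7 \leqslant 4 + 120\sqrt\kappa$, so $\kappa
\geqslant 1/1600$. Fix a pair with $\|u\| \geqslant \sqrt{ab}/2000$. As
$a \geqslant \|u\|/2$, this pair satisfies $\|u\| \geqslant \eta b$ with
$\eta := 1/(8 \cdot 10^6)$.

Set $c_k := \|[x^{2^k},y]\| \leqslant 2b$. Applying~\eqref{Eodd}
or~\eqref{Eeven} to the elements $x^{2^k}$ and $y$ gives $\lambda c_k
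\leqslant \frac m2 c_{k+1} + 2^{k+2} b$, whence
\[
c_k \leqslant \sigma^{-1} c_{k+1} + 2^{k+3} b/m.
\]
Iterating, $\eta \leqslant c_0/b \leqslant 2\sigma^{-K} + 2^{K+3}/m$ for
all $K \geqslant 1$. With $K := \lfloor \log_2(\eta m/16) \rfloor$, this
yields $\sigma^K \leqslant 4/\eta$. Therefore $\sigma \leqslant 1 +
O(1/\log m)$, as required.
\end{proof}

\begin{remark}
By Theorems~\ref{Tmain}(2) and~\ref{Tgeneral}(2), the supremum of the
$\lambda$ for which a non-abelian $(2,\lambda)$-expanding metric group
exists lies in $[(1+\sqrt5)/2, \, 1.94]$. We do not know its value. By
Theorem~\ref{Tmain}(1), any example beyond the golden ratio must contain
arbitrarily long pairs $x,y$ with $\|[x,y]\|$ comparable to $\|x\| +
\|y\|$.
\end{remark}

\begin{thebibliography}{88}

\bibitem{CSC}
F.~Cabello S\'anchez and J.M.F.~Castillo, {\em Banach space techniques
underpinning a theory for nearly additive mappings}, Dissertationes
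Mathematicae \textbf{404} (2002), 73 pp.

\bibitem{Ca}
D.~Calegari, {\em scl}, Vol.\ 20 in MSJ Memoirs, Mathematical Society of
Japan, Tokyo, 2009.

\bibitem{Cu}
M.~Culler, {\em Using surfaces to solve equations in free groups},
Topology \textbf{20} (1981), 133--145.

\bibitem{DH}
A.J.~Duncan and J.~Howie, {\em The genus problem for one-relator products
of locally indicable groups}, Mathematische Zeitschrift \textbf{208}
(1991), 225--237.

\bibitem{GK}
Z.~Gajda and Z.~Kominek, {\em On separation theorems for subadditive and
superadditive functionals}, Studia Mathematica \textbf{100} (1991),
25--38.

\bibitem{He}
N.~Heuer, {\em Gaps in scl for amalgamated free products and RAAGs},
Geometric and Functional Analysis \textbf{29} (2019), 198--237;
arXiv:1802.01107.

\bibitem{KR}
A.~Khare and B.~Rajaratnam, {\em The Khinchin--Kahane and L\'evy
inequalities for abelian metric groups, and transfer from normed (abelian
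semi)groups to Banach spaces}, arXiv:1610.03037.

\bibitem{Po}
D.H.J.~Polymath, {\em Homogeneous length functions on groups}, Algebra \&
Number Theory \textbf{12} (2018), 1773--1786; arXiv:1801.03908. (We use
the numbering of the arXiv version.)

\bibitem{Ta}
T.~Tao, {\em Hilbert's fifth problem and related topics}, Vol.\ 153 in
Graduate Studies in Mathematics, American Mathematical Society,
Providence, 2014.

\bibitem{Wo}
J.W.~Wood, {\em Bundles with totally disconnected structure group},
Commentarii Mathematici Helvetici \textbf{46} (1971), 257--273.

\end{thebibliography}
\end{document}
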